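\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem*{notation*}{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\PB}{\mathcal{P}^{BSE}_{\varepsilon,t,a}}
\newcommand{\PR}{\mathcal{P}^{REE}_{\varepsilon,t,a}}

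\begin{document}

\title{Informational Robustness of Stable Outcomes in Finite Games:\\
A Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{koh} shows that the Bayes stable equilibria of a finite game make the
same predictions as the rational expectations equilibria that arise when
players may have additional information. We give a simpler, self-contained
proof of the full theorem. The original argument verifies incentives separately
for the two inclusions. We keep its two constructions and observe that they are
cases of one operation, which replaces a player's signal by a function of that
signal and the observed actions. A single use of iterated expectations then
gives both inclusions. We also show that, with at least two players, one fixed
expansion of the information structure generates all the predictions. This
strengthening can fail with one player.
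\end{abstract}

\section{Introduction}

A retailer that sees a rival keep a store open learns something about local
demand. If the pattern of entry is to last, each firm must remain content with
its decision after drawing such inferences. An analyst who studies the market
can see which firms are present, but she usually has only a lower bound on what
else they know.

\citet{koh} addresses this problem with two solution concepts. In a
\emph{rational expectations equilibrium}, actions depend on the state of the
world only through the players' signals. In a \emph{Bayes stable equilibrium},
they may also depend on the state directly. Both require that no player want to
move after seeing her own signal and everyone's action. Koh's Theorem~1 says
that, in a finite game, the Bayes stable predictions under a baseline
information structure are the rational expectations predictions under all
expansions of that structure. It is the result that justifies his approach to
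identification.

We prove the theorem from one observation: stability survives when each
player's signal is replaced by a function of her signal \emph{and the action
profile}. Dropping an extra signal is such a replacement, and it gives one
inclusion. Appending the action profile to the signal is another, and it gives
the opposite inclusion. The second replacement enlarges the information
structure, but it uses nothing that the player does not already see when she
considers deviating. It therefore needs no incentive calculation of its own.

We also obtain a stronger conclusion for finite games with at least two
players. There the union over expansions is attained by a single expansion,
which depends on neither the equilibrium, the payoffs, nor the prior. The proof
splits the state into pieces that are useless one at a time, and it sends no
action recommendations. This result is not used in the proof of Koh's theorem.

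\subsubsection*{Related Literature}

The closest work is \citet[Appendix A.1]{koh}, which contains the only earlier
proof of the theorem that we know. His equilibrium notion builds on
\citet{radner} and \citet{liu20}, and his proof adapts Theorem~1 of \citet{bm}
on Bayes correlated equilibrium. Both of the constructions in our proof of
Theorem~\ref{thm:main} appear in Koh's. Using actions as signals and averaging
incentive constraints over finer information are older ideas, familiar from
\citet{myerson} and \citet{aumann}. The original proof is already elementary,
and our gain is correspondingly modest: we reduce its two verifications to one
and dispense with the linear reformulation on which they rest.

The device behind our second result is the one-time pad, whose secrecy was
established by \citet{shannon}. Its closest use is by \citet{zhu}, who shows
that signals that are uninformative individually but revealing together let a
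mechanism designer do as well as if she saw the state. Related ideas include
the individually uninformative correlating devices of \citet{liu15}, secret
sharing in \citet{hst}, and the encrypted public recommendations of
\citet{kmy}. We claim only the application to Bayes stable equilibrium, which
we have not seen elsewhere.

Section~\ref{sec:model} describes the model and states the two theorems.
Section~\ref{sec:id} draws the consequences for identification, and
Section~\ref{sec:conclusion} offers closing remarks.
Appendix~\ref{sec:proofs} gives the proofs, which use no result from the works
cited above.

\begin{notation*}
Random variables are written in bold and take finitely many values. Statements
about conditional expectations refer to conditioning values of positive
probability. The \emph{law of iterated expectations} is the identity
$\E[\boldsymbol{x}\mid\bz]
=\E\bigl[\E[\boldsymbol{x}\mid\boldsymbol{y}]\mid\bz\bigr]$,
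valid whenever $\bz$ is a function of $\boldsymbol{y}$. The set of probability
distributions on a finite set $\mathcal{Y}$ is $\Delta(\mathcal{Y})$.
\end{notation*}

\section{Model}\label{sec:model}

The environment and solution concepts are those of \citet{koh}. We write them
in terms of random variables, so that the incentive condition shared by the two
concepts is stated once.

\subsection{Games of Incomplete Information}

There are $I\geq1$ players. A \emph{basic game} $G$ consists of a finite set of
states $\mathcal{E}$, a full-support prior $\psi\in\Delta(\mathcal{E})$, finite
action sets $\mathcal{A}_i$ with product $\mathcal{A}$, and payoffs
$u_i:\mathcal{A}\times\mathcal{E}\to\mathbb{R}$. An \emph{information
structure} $S$ consists of finite signal sets $\mathcal{T}_i$ with product
$\mathcal{T}$ and a map $\pi:\mathcal{E}\to\Delta(\mathcal{T})$.

A \emph{decision rule} is a map
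$\sigma:\mathcal{E}\times\mathcal{T}\to\Delta(\mathcal{A})$. It
\emph{generates} a random triple $(\be,\bt,\ba)$ if the triple has distribution
$\psi(\varepsilon)\pi(t\mid\varepsilon)\sigma(a\mid\varepsilon,t)$. An
\emph{outcome function} is a map $\delta:\mathcal{T}\to\Delta(\mathcal{A})$,
which we regard as a decision rule that ignores the state.

\subsection{Stable Outcomes and Equilibrium}

Given a random state $\be$ and action profile $\ba$, player $i$'s gain from
switching to $b\in\mathcal{A}_i$ is
\[
\bg_{i,b}\equiv u_i(b,\ba_{-i},\be)-u_i(\ba,\be).
\]

\begin{defn}[Stability]
The action profile $\ba$ is \emph{stable under} the signals
$\bs=(\bs_1,\dots,\bs_I)$ if
\begin{equation}\label{eq:stable}
\E[\bg_{i,b}\mid\bs_i,\ba]\leq0
\quad\text{for every player $i$ and every $b\in\mathcal{A}_i$.}
\end{equation}
\end{defn}

\begin{defn}[Equilibrium]
A decision rule is a \emph{Bayes stable equilibrium} of $(G,S)$ if $\ba$ is
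stable under $\bt$ in the triple $(\be,\bt,\ba)$ that it generates. An outcome
function with this property is a \emph{rational expectations equilibrium} of
$(G,S)$.
\end{defn}

These are Koh's Definitions~3 and~2, with the two expected payoffs moved to the
same side of the inequality.

\begin{example}[Entry]\label{ex:entry}
Demand $\varepsilon\in\{0,1\}$ is low or high with equal probability. Two firms
with constant signals choose $a_i\in\{0,1\}$ and earn
$a_i(3\varepsilon-1-a_{-i})$. The rule $a=(\varepsilon,\varepsilon)$ is a Bayes
stable equilibrium: a firm that sees $(1,1)$ earns $1$ by staying in, and a
firm that sees $(0,0)$ would earn $-1$ by entering. The rule is not an outcome
function, since it varies with a state about which the signals say nothing.
$\blacksquare$
\end{example}

\subsection{Informational Robustness}

Additional information is modeled as in \citet{bm}.

\begin{defn}[Expansion]
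An information structure $S^*$ is an \emph{expansion} of $S$, written
$S^*\succsim_E S$, if its signals are pairs
$t_i^*=(t_i,\tilde t_i)\in\mathcal{T}_i\times\tilde{\mathcal{T}}_i$ and its
signal distribution is
$\pi(t\mid\varepsilon)\lambda(\tilde t\mid\varepsilon,t)$ for some
$\lambda:\mathcal{E}\times\mathcal{T}\to\Delta(\prod_i\tilde{\mathcal{T}}_i)$.
\end{defn}

Write $\PB(G,S)$ for the set of distributions of $(\be,\bt,\ba)$ under Bayes
stable equilibria of $(G,S)$. For $S^*\succsim_E S$, write $\PR(G,S^*)$ for the
set of distributions of $(\be,\bt,\ba)$ under rational expectations equilibria
of $(G,S^*)$, where $\bt$ is the baseline part of $\bt^*$.

\begin{thm}[Informational robustness; \citealp{koh}]\label{thm:main}
Every finite game $(G,S)$ satisfies
\[
\PB(G,S)=\bigcup_{S^*\succsim_E S}\PR(G,S^*).
\]
\end{thm}

Our proof holds $(\be,\bt,\ba)$ fixed and changes only what is counted as a
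player's signal. We pass from $\bt_i^*$ to $\bt_i$ for ``$\supseteq$'' and from
$\bt_i$ to $(\bt_i,\ba)$ for ``$\subseteq$.'' In each case the new signal is a
function of the old signal and $\ba$, so stability is preserved.

For comparison, Koh first converts both equilibrium conditions into systems of
linear inequalities. For ``$\supseteq$,'' he sums the inequalities over the
extra signal. For ``$\subseteq$,'' he writes the system for the expanded game,
indexed by an announced profile and a played profile, disposes of the case in
which they differ, and matches the remaining inequalities with the original
ones. He then translates the resulting lemma about decision rules into a
statement about distributions. Our single inequality is the counterpart of his
summation. The conversion, the second verification with its case distinction,
and the intermediate lemma are no longer needed.

\subsection{A Single Expansion}

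The expansion used for ``$\subseteq$'' varies with the equilibrium. With two or
more players this can be avoided. Label the states by the integers modulo
$n=|\mathcal{E}|$, and draw $\bk$ uniformly modulo $n$, independently of
$(\be,\bt)$. Let $\bar S$ be the expansion of $S$ with extra signals
\[
\tilde{\bt}_1=\be+\bk \pmod n,\qquad \tilde{\bt}_i=\bk\quad(i\geq2).
\]
Neither the prior nor the payoffs enter the definition of $\bar S$.

\begin{thm}[One expansion suffices]\label{thm:single}
Every finite game $(G,S)$ with $I\geq2$ satisfies $\PB(G,S)=\PR(G,\bar S)$.
\end{thm}

The result exploits the freedom of an outcome function to depend on the whole
signal profile. The profile reveals the state, so an outcome function can
imitate any decision rule, while each player's own extra signal is pure noise.

\begin{example*}[Continued]
In Example~\ref{ex:entry}, $\bar S$ shows each firm a fair coin, and the coins
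differ exactly when demand is high. The outcome function under which both firms
enter when the coins differ, and neither enters otherwise, is a rational
expectations equilibrium with $a=(\varepsilon,\varepsilon)$. $\blacksquare$
\end{example*}

The assumption $I\geq2$ cannot be dropped.

\begin{example}[One player]\label{ex:one}
A single player with a constant signal guesses a uniform state in $\{0,1\}$.
She earns $1$ if she is right and $0$ otherwise. The rules $a=\varepsilon$ and
$a=0$ are Bayes stable equilibria, with expected payoffs $1$ and $1/2$. Now fix
an expansion $S^*$. Under an outcome function, $\ba$ is independent of $\be$
given the player's signal $\bt^*$, so \eqref{eq:stable} says that $\ba$ is a
best guess given $\bt^*$. Every rational expectations equilibrium of $(G,S^*)$
thus has the same expected payoff, $\E[\max_b\Pr(\be=b\mid\bt^*)]$. No single
expansion generates both predictions. $\blacksquare$
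\end{example}

\section{Identification}\label{sec:id}

Suppose that markets with covariates $x$ in a finite set $\mathcal{X}$ play the
finite game $(G^{x,\theta},S^x)$, where the parameter $\theta\in\Theta$ enters
only the prior and the payoffs. The analyst knows the distribution $\phi^x$ of
action profiles at each $x$. For a solution concept $SC$ and a family
$S=(S^x)_{x\in\mathcal{X}}$, the \emph{identified set} $\Theta_I^{SC}(S)$
collects those $\theta$ for which, at every $x$, some $SC$ equilibrium of
$(G^{x,\theta},S^x)$ has action distribution $\phi^x$. Expansions of a family,
including $\bar S$, are taken separately at each $x$.

\begin{cor}[Identified sets]\label{cor:id}
In this setting,
$\Theta_I^{BSE}(S)=\bigcup_{S^*\succsim_E S}\Theta_I^{REE}(S^*)$. If there are
at least two players, then also $\Theta_I^{BSE}(S)=\Theta_I^{REE}(\bar S)$.
\end{cor}

The first equality is Koh's Theorem~4. By the second, an analyst who knows that
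the information structure is exactly $\bar S$ can rule out no more parameters
than one who knows only that it expands $S$.

\section{Conclusion}\label{sec:conclusion}

When actions are public, forgetting a signal and recording the action profile
are both ways of processing what a player already observes. In finite games,
the informational robustness of Bayes stable equilibrium follows because such
processing preserves stability. With at least two players, the same predictions
also arise from one information structure. It would be useful to know which
restrictions on how outcome functions pool private signals rule out that
construction.

\begin{thebibliography}{99}

\bibitem[Aumann(1987)]{aumann}
\textsc{Aumann, R. J.} (1987): ``Correlated Equilibrium as an Expression of
Bayesian Rationality,'' \emph{Econometrica}, 55, 1--18.

\bibitem[Bergemann and Morris(2016)]{bm}
\textsc{Bergemann, D. and S. Morris} (2016): ``Bayes Correlated Equilibrium and
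the Comparison of Information Structures in Games,'' \emph{Theoretical
Economics}, 11, 487--522.

\bibitem[He et~al.(2022)]{hst}
\textsc{He, K., F. Sandomirskiy, and O. Tamuz} (2022): ``Private Private
Information,'' arXiv:2112.14356.

\bibitem[Koh(2023)]{koh}
\textsc{Koh, P. S.} (2023): ``Stable Outcomes and Information in Games: An
Empirical Framework,'' \emph{Journal of Econometrics}, 237, 105499. Numbering
follows arXiv:2205.04990, version dated May 18, 2023.

\bibitem[Kuwahara et~al.(2026)]{kmy}
\textsc{Kuwahara, K., S. Mikami, and Y. Yamamoto} (2026): ``Public vs Private
Communication in Bayesian Games,'' arXiv:2612.43542.

\bibitem[Liu(2015)]{liu15}
\textsc{Liu, Q.} (2015): ``Correlation and Common Priors in Games with
Incomplete Information,'' \emph{Journal of Economic Theory}, 157, 49--75.

\bibitem[Liu(2020)]{liu20}
\textsc{Liu, Q.} (2020): ``Stability and Bayesian Consistency in Two-Sided
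Markets,'' \emph{American Economic Review}, 110, 2625--2666.

\bibitem[Myerson(1982)]{myerson}
\textsc{Myerson, R. B.} (1982): ``Optimal Coordination Mechanisms in
Generalized Principal--Agent Problems,'' \emph{Journal of Mathematical
Economics}, 10, 67--81.

\bibitem[Radner(1979)]{radner}
\textsc{Radner, R.} (1979): ``Rational Expectations Equilibrium: Generic
Existence and the Information Revealed by Prices,'' \emph{Econometrica}, 47,
655--678.

\bibitem[Shannon(1949)]{shannon}
\textsc{Shannon, C. E.} (1949): ``Communication Theory of Secrecy Systems,''
\emph{Bell System Technical Journal}, 28, 656--715.

\bibitem[Zhu(2023)]{zhu}
\textsc{Zhu, S.} (2023): ``Private Disclosure with Multiple Agents,''
\emph{Journal of Economic Theory}, 212, 105705.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lem}\label{lem:key}
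If $\ba$ is stable under $\bs$ and each $\br_i$ is a function of $(\bs_i,\ba)$,
then $\ba$ is stable under $\br$.
\end{lem}

\begin{proof}
The pair $(\br_i,\ba)$ is a function of $(\bs_i,\ba)$, so
\[
\E[\bg_{i,b}\mid\br_i,\ba]
=\E\bigl[\,\E[\bg_{i,b}\mid\bs_i,\ba]\bigm|\br_i,\ba\bigr]\leq0.\qedhere
\]
\end{proof}

$(\supseteq)$ Let $(\be,\bt^*,\ba)$ be generated by a rational expectations
equilibrium under an expansion of $S$. By Lemma~\ref{lem:key}, $\ba$ is stable
under $\bt$. Since $(\be,\bt)$ has distribution $\psi\pi$, the decision rule
$\sigma(a\mid\varepsilon,t)=\Pr(a\mid\varepsilon,t)$, chosen arbitrarily at
pairs of probability zero, generates $(\be,\bt,\ba)$. It is therefore a Bayes
stable equilibrium of $(G,S)$.

$(\subseteq)$ Let $(\be,\bt,\ba)$ be generated by a Bayes stable equilibrium
$\sigma$, and put $\bt_i^*=(\bt_i,\ba)$. These are the signals of an expansion
$S^*$, in which $\lambda$ sends everyone the same draw from $\sigma$. By
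Lemma~\ref{lem:key}, $\ba$ is stable under $\bt^*$. The outcome function that
returns the second component of $t_1^*$ generates $(\be,\bt^*,\ba)$. It is
therefore a rational expectations equilibrium of $(G,S^*)$. \qed

\subsection{Proof of Theorem \ref{thm:single}}

Theorem~\ref{thm:main} gives ``$\supseteq$.'' For ``$\subseteq$,'' take a Bayes
stable equilibrium $\sigma$ and define an outcome function in $(G,\bar S)$ by
$\delta(a\mid t,\tilde t)=\sigma(a\mid\tilde t_1-\tilde t_2,t)$, with
subtraction modulo $n$. We have $\tilde{\bt}_1-\tilde{\bt}_2=\be$, and in each
state the map $k\mapsto\tilde t_i$ is a bijection. Hence, under $\delta$ and for
each $i$,
\[
\Pr(\varepsilon,t,\tilde t_i,a)
=\frac1n\,\psi(\varepsilon)\pi(t\mid\varepsilon)\sigma(a\mid\varepsilon,t).
\]
Thus $(\be,\bt,\ba)$ has the distribution generated by $\sigma$, and
$\tilde{\bt}_i$ is independent of it. It follows that
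$\E[\bg_{i,b}\mid\bt_i,\tilde{\bt}_i,\ba]=\E[\bg_{i,b}\mid\bt_i,\ba]\leq0$, so
$\delta$ is a rational expectations equilibrium. \qed

\subsection{Proof of Corollary \ref{cor:id}}

Fix $\theta$ and $x$, and take marginals on $\mathcal{A}$ in
Theorem~\ref{thm:main}. Then $\phi^x$ arises in a Bayes stable equilibrium
under $S^x$ if and only if it arises in a rational expectations equilibrium
under some expansion of $S^x$. Choosing one such expansion for each $x$ gives
the first equality. With at least two players, Theorem~\ref{thm:single} allows
the choice $\bar S^x$ for every $\theta$, which gives the second. \qed

\end{document}
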